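# Parity check codes beyond Shannon's limit: time sharing is optimal for strongly biased messages on binary symmetric and Gaussian channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest bit error rate that a parity check (Sourlas) code, that is, an arbitrary binary linear encoder, can reach under optimal decoding when its rate $R$ exceeds the channel capacity $R_c$. The message bits are independent and take their rarer value with probability $f$. We prove that the optimum is exactly $f(1-R_c/R)$ when the bias is strong enough. The condition is $f\le p^{A_0}$ on the binary symmetric channel with flip rate $p$, and $f\le e^{-A_0}$ on the Gaussian channel at any signal to noise ratio, where $A_0$ is a large absolute constant. In this range of $f$, the result extends to noisy channels the recent solution of the noiseless Ancheta–Massey problem. For arbitrary bias we determine the optimum on both channels up to an absolute constant factor. Some restriction on the bias is necessary: the exact formula fails for $f>\sqrt{ep}$ on the first channel and for $f\ge0.111$ on the second.

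## 1. Introduction

Below the capacity of a noisy channel, a message can be sent with vanishing error probability, and linear encoders suffice for this. Above capacity some errors are unavoidable. Shannon found their least possible frequency [1], but his construction begins with a nonlinear quantization of the message. It does not tell us what a parity check code can achieve.

Sourlas [2] represented these codes as spin glasses. The message is $\xi\in\{\pm1\}^N$, with independent bits and $P(\xi_j=-1)=f\in(0,\frac12]$. A code is a list of $M$ subsets $\mu\subset\{1,\dots,N\}$, and the transmitted symbols are $J^0_\mu=\prod_{j\in\mu}\xi_j$. We place no restriction on the subsets, so every binary linear encoder is included. The received word $J$ comes from one of two channels:

- the binary symmetric channel (BSC) with flip rate $p\in(0,\frac12)$;
- the Gaussian channel, which adds noise of variance $1/s$ to each symbol.

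Let $h$ be the binary entropy in nats. The code rate is $R=Nh(f)/(M\ln2)$, and $R_c$ is the capacity in bits with inputs $\pm1$. The optimal decoder takes the sign of each thermal average at the Nishimori temperature. Let $\varepsilon_j$ be its error probability on bit $j$. The performance of the code is $p_e=N^{-1}\sum_j\varepsilon_j$, or equivalently the magnetization $m=1-2p_e$.

Vicente, Saad and Kabashima [3] computed $m$ by the replica method for random codes of finite connectivity, with biased and unbiased messages. Their curves continue past Shannon's limit and depend on the connectivity. We ask for the envelope of all such curves:

$$
p^*(R)=\inf\{p_e:\ \text{parity check codes of any length and of rate at least }R\}.
$$

Disjoint copies of a fixed code have bounded connectivity. Hence $p^*$ is also the infimum over finite-connectivity systems in the thermodynamic limit.

For every encoder,

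$$
H(\xi|J)\ \ge\ Nh(f)-MR_c\ln2\ =\ Nh(f)\,(1-R_c/R).\tag{1}
$$

With Fano's inequality this gives Shannon's bound $h(p_e)\ge h(f)(1-R_c/R)$. The obvious linear strategy is *time sharing*: protect a fraction $R_c/R$ of the bits and guess $+1$ for the others. It gives the larger error $f(1-R_c/R)$.

For a noiseless channel, Ancheta proved that time sharing is optimal among linear encoders when $f=\frac12$, and Massey asked about the biased case [4, 5]. An affirmative answer was announced in summary form in [6], and a proof for all $f$ was given by Wu in 2026 [7]. That theorem has a dual reading for the *codeword* bits on a BSC [6]. For the message bits on a noisy channel it yields only $p^*\ge f(1-1/R)$, which is empty for $R_c<R\le1$. The erasure channel with unbiased messages is treated in [8, Proposition 3].

Our main result closes the gap for strong bias.

**Theorem 1.** *There is an absolute constant $A_0$ with the following property. Suppose that $f\le p^{A_0}$ on the BSC, or that $f\le e^{-A_0}$ on the Gaussian channel with any $s>0$. Then every parity check code, of any length, satisfies*

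$$
H(\xi|J)\ \le\ \frac{h(f)}{f}\sum_{j=1}^N\varepsilon_j .\tag{2}
$$

*Consequently $p^*(R)=f(1-R_c/R)$ for every $R\ge R_c$.*

The best magnetization in this regime is therefore $1-2f(1-R_c/R)$. For the remaining parameters we find the order of $p^*$. Throughout, $\lesssim$ and $\asymp$ hide absolute constants, and $A$ is an absolute constant that may change between lines.

**Theorem 2.** *For all $f\in(0,\frac12]$, all noise levels and all $R>R_c$,*

$$
p^*(R)\asymp f\left[\frac{\ln(1/f)}{\ln(1/(fp))}\Big(1-\frac{R_c}{R}\Big)+\Big(1-\frac1R\Big)_+\right]\quad\text{on the BSC},
$$

*and $p^*(R)\asymp f(1-R_c/R)$ on the Gaussian channel.*

Unlike the noiseless theorem, Theorem 1 cannot hold for every bias.

**Theorem 3.** *Suppose that $f>\sqrt{ep}$ or $f=\frac12$ on the BSC, or that $h(f)/f<\pi$ on the Gaussian channel. (The last condition holds for $f\ge0.111$.) Then $p^*(R)<f(1-R_c/R)$ for every $R>R_c$.*

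For small $p$, a power of $p$ is thus the correct form for the hypothesis of Theorem 1.

The noiseless proof bounds the entropy of each posterior distribution by its marginals [7]. With noise no such pointwise bound exists. If a bit is repeated many times and all received copies agree, the ratio of its posterior entropy to its posterior error is arbitrarily large. We must therefore average over the noise, and we do so with logarithmic Sobolev inequalities [9].

Isoperimetric methods were used earlier to establish sharp decoding thresholds [10, 11]. We also use the gauge transformation [12], the entropy derivative known as the GEXIT function [13], and superposition coding [14].

Section 2 studies independent bits and constructs the codes. Section 3 analyses the equilibrium of an arbitrary code and completes Theorem 2. Section 4 proves Theorem 1, and Section 5 lists what remains open. Longer calculations are in the appendices.

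## 2. Independent Bits

### 2.1 One bit in an effective field

Call a real random variable $X$ a *field* if its law satisfies $P(-dx)=e^{-x}P(dx)$. This is the law of the log-likelihood ratio of a bit seen through a symmetric channel, counted as positive when it points to the true value. Given $\eta=1/(1+e^{|X|})$, the observation is a BSC with flip rate $\eta$.

We say that $X$ *has errors at most $(a,b)$* if, for all $u,v\ge0$,

$$
E\min(u,ve^{-X})=E\min\big(u,\,v,\,(u+v)\eta\big)\ \le\ ua+vb .\tag{3}
$$

The left side is the least cost of a test whose two kinds of error have weights $u$ and $v$. Hence (3) is preserved when the observation is improved.

Write $f*\eta=f(1-\eta)+(1-f)\eta$. A bit of bias $f$ in the field $X$ has conditional entropy $E[h(f)+h(\eta)-h(f*\eta)]$. Its derivative in $f$ is $E\,G(f,\eta)$, where

$$
G(f,\eta)=h'(f)-(1-2\eta)h'(f*\eta).
$$

Clearly $G\le h'(f)$. We also have $h'(f)-h'(f*\eta)\le\eta/f$ and $h'(f)\le1/f$, so $G\le\eta\,(h'(f)+2/f)$. Thus (3) implies

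$$
E\,G(f,\eta)\ \le\ a\,h'(f)+2b/f .\tag{4}
$$

Think of $a$ as the rate of missed minority bits and of $b$ as the rate of false alarms. Integrating the first term of (4) from $0$ to $f$ gives $ah(f)$, which is exactly what (2) allows for the misses. The second term has a divergent integral. The difficulty is therefore caused by false alarms made with great confidence.

### 2.2 Superposed codes

Put $\alpha=h(f)/(R\ln2)$, the number of channel uses per bit, and $\Delta=h(f)(1-R_c/R)$. Let $H^{(C)}$ and $\varepsilon^{(C)}$ be the conditional entropy and the error probability of one bit of bias $f$ sent $C$ times.

**Lemma 1.** *Let $x_0,x_1\ge0$ satisfy $x_0+x_1\le1$, $Cx_1\le\alpha$ and $x_0h(f)+x_1H^{(C)}\ge\Delta$. Then $p^*(R)\le x_0f+x_1\varepsilon^{(C)}$.*

The code discards a fraction $x_0$ of the bits, repeats a fraction $x_1$, and superposes a random code for the rest. The proof is in Appendix A.

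Taking $x_1=0$ gives time sharing. This is the upper bound in Theorem 1 and in the Gaussian case of Theorem 2.

*Proof of Theorem 3.* It suffices to find $C$ with $H^{(C)}/\varepsilon^{(C)}>h(f)/f$. Indeed, since $0<\Delta<h(f)$, we may then take a small $x_1>0$ and $x_0=(\Delta-x_1H^{(C)})/h(f)$.

On the BSC with $p<f$ we have $\varepsilon^{(1)}=p$. By concavity of $h$,

$$
H^{(1)}=h(f)+h(p)-h(f*p)\ \ge\ h(p)-p\ln(1/f)\ \ge\ p\ln(f/p).\tag{5}
$$

If $f>\sqrt{ep}$, then $\ln(f/p)>\ln(e/f)\ge h(f)/f$. If $f=\frac12$, the ratio is $h(p)/p>2\ln2$.

On the Gaussian channel, consider half the posterior log-odds of the true value. Its density is proportional to $e^x$ times a factor that is bounded by $1$ and tends pointwise to $1$ as $C\to\infty$. By dominated convergence,

$$
\frac{H^{(C)}}{\varepsilon^{(C)}}\ \longrightarrow\ \frac{\int_{\mathbb R}e^x\ln(1+e^{-2x})\,dx}{\int_{-\infty}^0e^x\,dx}=\pi .\qquad\square
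$$

*Upper bound in Theorem 2 on the BSC.* Put $\Delta_0=(h(f)-\alpha\ln2)_+=h(f)(1-1/R)_+$. Since $h(f)\asymp f\ln(1/f)$, the assertion of the theorem is

$$
p^*(R)\asymp\frac{\Delta}{\ln(1/(fp))}+\frac{\Delta_0}{\ln(1/f)} .\tag{6}
$$

If $p\ge f^4$, time sharing gives the upper bound. Otherwise take $C=1$. By (5), $p/H^{(1)}\lesssim1/\ln(1/(fp))$.

If $\Delta\le\min(1,\alpha)H^{(1)}$, choose $x_0=0$ and $x_1=\Delta/H^{(1)}$. This covers all $\alpha\ge1$, because $h(f)-H^{(1)}\le R_c\ln2$.

In the remaining case choose $x_1=\alpha$ and $x_0=(\Delta-\alpha H^{(1)})/h(f)$. The same capacity inequality gives $x_0+x_1\le1$. By (5), $x_0h(f)\le\Delta_0+\alpha p\ln(1/f)$. The error is therefore at most $\Delta_0/\ln(1/f)+2\alpha p$, and $\alpha p\le\Delta p/H^{(1)}$. $\square$

## 3. Equilibrium

From now on the code is arbitrary. We assume $f<\frac12$, since the case $f=\frac12$ follows by continuity. Set

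$$
L=\ln\frac{1-f}{f},\qquad \lambda_j=\ln\frac{e}{\varepsilon_j},\qquad 
w=\begin{cases}\ln(1/p)&\text{BSC},\\ 1&\text{Gaussian}.\end{cases}
$$

Since $0<\varepsilon_j\le f$, we have $\lambda_j\ge\ln(e/f)\ge L$. Number the bits so that $\lambda_1\ge\dots\ge\lambda_N$. The most reliable bits come first.

### 3.1 Gauge transformation and pinning

We treat the prior on each bit as one more observation, and let the index $\nu$ run over both checks and bits.

- For a bit $j$, put $\chi_j(S)=S_j$ and $y_j=\xi_jL/2$.
- For a check $\mu$, put $\chi_\mu(S)=\prod_{j\in\mu}S_j$, and let $y_\mu$ be $J^0_\mu$ times half the log-likelihood ratio of $J_\mu$.

The $y_\nu$ are independent. On the BSC, $y_\mu=\pm\beta$ with $2\beta=\ln\frac{1-p}{p}$, and the negative value has probability $p$. On the Gaussian channel, $y_\mu\sim N(s,s)$. The posterior probability of the candidate message $\xi S$, with the product taken coordinatewise, is proportional to $\exp\sum_\nu y_\nu\chi_\nu(S)$.

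A second reading of this measure is useful. Let $\tau$ be uniform on $\{\pm1\}^N$ and independent of $y$, and put $Y_\nu=\chi_\nu(\tau)y_\nu$. The same measure is then the posterior probability of $\tau S$ given $Y$.

*System $i$* is obtained by pinning $S_1=\dots=S_{i-1}=1$, that is, by disclosing the first $i-1$ bits. It is itself a parity check code on the remaining bits. Define

$$
Z_i=\sum_{S_1=\dots=S_{i-1}=1}\exp\sum_\nu y_\nu(\chi_\nu(S)-1),\qquad F_j=\ln\frac{Z_j}{Z_{j+1}},\qquad H_j=EF_j .
$$

Then $F_j=-\ln P(\xi_j|J,\xi_{<j})=-\ln P(\tau_j|Y,\tau_{<j})$. System $i$ has conditional entropy $\sum_{j\ge i}H_j$.

For $k\ge i$ write $Z_i=Z^+(1+e^{-2y_k-X})$, where $Z^+$ and $X$ do not depend on $y_k$. The variable $X$ is a field, which we call the *field on bit $k$ in system $i$*. For the field $X$ on bit $k$ in the unpinned system, the optimal decoder has error rates

$$
a_k=P(\text{error}\mid\xi_k=-1)=P(X\le L),\qquad b_k=P(\text{error}\mid\xi_k=1)=P(X<-L).
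$$

The symmetry of $X$ gives $E[e^{-X};X>L]=b_k$. Hence $X$ has errors at most $(a_k,b_k)$, and

$$
\varepsilon_k=fa_k+(1-f)b_k,\qquad b_k\le e^{-L}(1-a_k).\tag{7}
$$

More generally, call nonnegative numbers $(a_k,b_k)$ *admissible* for a code if each unpinned field satisfies (3) with them. Pinning other bits, or lowering $f$, improves the observations of $\tau$. Both operations therefore preserve admissibility.

### 3.2 Sensitivity to the noise

If $y_\nu$ takes the values $\pm\beta_\nu$, the negative one with probability $\rho_\nu$, define

$$
D_\nu(j)=\frac{2\beta_\nu\rho_\nu(1-\rho_\nu)}{1-2\rho_\nu}\,E\Big(\sqrt{F_j(y^\nu)}-\sqrt{F_j(y)}\Big)^2 ,
$$

where $y^\nu$ is $y$ with the sign of $y_\nu$ reversed. For a Gaussian check define $D_\nu(j)=2s\,E(\partial\sqrt{F_j}/\partial y_\nu)^2$.

Write $\mathrm{Ent}\,W=E[W\ln W]-EW\ln EW$. We use the two-point and Gaussian logarithmic Sobolev inequalities, together with the tensorization of $\mathrm{Ent}$ [9, Chapters 4 and 5]. They state that $\mathrm{Ent}\,U^2$ is at most the sum over $\nu$ of the forms above, with $U$ in place of $\sqrt{F_j}$. In particular, for every 1-Lipschitz $\psi$,

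$$
\mathrm{Ent}\,F_j\le\sum_\nu D_\nu(j),\qquad f\,\mathrm{Ent}\big(\psi(\sqrt{F_j})^2\,\big|\,\xi_j=-1\big)\le\sum_{\nu\ne j}D_\nu(j).\tag{8}
$$

For admissible $(a_j,b_j)$ put

$$
\Gamma_j=a_jL+2b_j/f,\qquad t_j=\min(1,a_j+2b_j/f),\qquad\Phi_j=t_jh(f)+3f\,h(t_j).
$$

Let $X_j$ be the field on bit $j$ in system $j$, let $\eta_j$ be its flip rate, and put $g_j=E\,G(f,\eta_j)$. By (4), $g_j\le\Gamma_j$.

**Lemma 2.** *Fix $i$, and let $S$ be drawn from the Gibbs measure of system $i$.*

*(a) The checks satisfy*
$$\sum_{j\ge i}\sum_\mu D_\mu(j)\lesssim w\sum_{j\ge i}\big[H(S_j|\xi_j)-H_j\big].$$

*(b) Each bit $k\ge i$ satisfies*
$$\sum_{j\ge i}D_k(j)\le8fL\,\Gamma_k,\qquad\sum_{j\ge i,\ j\ne k}D_k(j)\le8fL\,(\Gamma_k-g_k).$$

*(c) For $j\ge i$, $H(S_j|\xi_j)\le\min\big(2h(\varepsilon_j),\Phi_j\big)$.*

The subtracted terms $H_j$ and $g_k$ are essential for Theorem 1. They ensure that a bit which enters no check contributes nothing.

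*Proof.* Consider first a two-valued $y_\nu$. Put $g_{j\nu}=E[F_j|y_\nu<0]-E[F_j|y_\nu>0]$. Let $q$ be the posterior law of $\tau_j$ given $(Y,\tau_{<j})$, and let $q'$ be the same law computed with $Y_\nu$ reversed. Then

$$
(1-2\rho_\nu)\,g_{j\nu}=E[F_j(y^\nu)-F_j(y)]=E\,\mathrm{KL}(q\|q').
$$

Appendix B proves that, for any two laws on $\{\pm1\}$,

$$
\sum_xq(x)\Big(\sqrt{-\ln q(x)}-\sqrt{-\ln q'(x)}\Big)^2\le8\,\mathrm{KL}(q\|q').\tag{9}
$$

The mean of the left side is $E(\sqrt{F_j(y^\nu)}-\sqrt{F_j(y)})^2$. Hence $0\le D_\nu(j)\le16\beta_\nu\rho_\nu\,g_{j\nu}$. Moreover, the sum over $j$ telescopes:

$$
\sum_{j\ge i}g_{j\nu}=E[\ln Z_i|y_\nu<0]-E[\ln Z_i|y_\nu>0].\tag{10}
$$

*Part (b).* For $\nu=k$, the right side of (10) is

$$E\ln\frac{1+e^{L-X}}{1+e^{-L-X}}=E\,G(f,\eta),$$

where $X$ is the field on bit $k$ in system $i$. By (4) this is at most $\Gamma_k$. The same calculation gives $g_{kk}=g_k$, and (b) follows.

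*Part (a).* Let $\pi_\mu=P(\chi_\mu(S)=-1)$ and $B=Ee^{-y_\mu}$. We first show that

$$
\sum_{j\ge i}D_\mu(j)\lesssim w\,\pi_\mu\ln(1/B).\tag{11}
$$

On the BSC, let $q_-$ be the Gibbs probability of $\chi_\mu=-1$ when $y_\mu=-\beta$. Changing $y_\mu$ to $+\beta$ multiplies $Z_i$ by $1-q_-+q_-e^{-4\beta}\ge e^{-4\beta q_-}$. So (10) is at most $4\beta Eq_-\le4\beta\pi_\mu/p$, and the left side of (11) is at most $64\beta^2\pi_\mu$. Since $B=1/\cosh\beta$ and $w\ge\max(\ln2,2\beta)$, we have $\beta^2\lesssim w\ln(1/B)$.

On the Gaussian channel, let $2d_j$ be the difference between the two values of $E[\chi_\mu(\tau)|Y,\tau_{\le j}]$ as $\tau_j$ varies. Then $|\partial F_j/\partial y_\mu|=2(1-e^{-F_j})|d_j|$. Using $1-e^{-F_j}\le F_j$ and averaging over $\tau_j$ gives

$$
D_\mu(j)\le2s\,E[(1-e^{-F_j})d_j^2]=s\,E[4q(1)q(-1)d_j^2].
$$

The last expectation is the variance of the $j$th increment of the martingale $E[\chi_\mu(\tau)|Y,\tau_{\le j}]$. These variances sum to $E\,\mathrm{Var}(\chi_\mu(\tau)|Y,\tau_{<i})=2\pi_\mu$. Since $\ln(1/B)=s/2$, (11) follows.

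Next, $\tau$ and $\tau S$ are exchangeable given $(Y,\tau_{<i})$. Therefore

$$E[y_\mu(1-\chi_\mu(S))]=E[Y_\mu(\chi_\mu(\tau)-\chi_\mu(\tau S))]=0.$$

Let $y_{\rm ch}=(y_\mu)$ and $\varphi_S=-\sum_{\mu:\chi_\mu(S)=-1}(y_\mu+\ln B)$. For each fixed $S$ we have $Ee^{\varphi_S}=1$ under the law of $y_{\rm ch}$. The variational formula for relative entropy gives

$$I(S;y_{\rm ch})\ge E\varphi_S=\ln(1/B)\sum_\mu\pi_\mu.$$

Since $\xi$ and $y_{\rm ch}$ are independent,

$$
I(S;y_{\rm ch})\le I(S;y_{\rm ch}|\xi)=H(S|\xi)-H(S|y)\le\sum_{j\ge i}\big[H(S_j|\xi_j)-H_j\big].
$$

Together with (11), this proves (a). Part (c) is a calculation for one bit and is given in Appendix B. $\square$

### 3.3 Arbitrary bias

The event $\mathcal W=\{F_j\ge\ln2\}$ has probability at most $2\varepsilon_j$. It carries at least half of $EF_j$, because $-u\ln u\ge-(1-u)\ln(1-u)$ for $u\le\frac12$.

Apply $\mathrm{Ent}\,F\ge E[F\varphi]-EF\,\ln Ee^\varphi$ with $\varphi=\ln(1/(2\varepsilon_j))\mathbf 1_{\mathcal W}$. This gives

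$$\mathrm{Ent}\,F_j\ge\tfrac12H_j\ln\frac1{2\varepsilon_j}-H_j\ln2.$$

Since $H_j\le h(\varepsilon_j)\le\lambda_j\varepsilon_j$, we obtain

$$
\lambda_jH_j\lesssim\mathrm{Ent}\,F_j+\lambda_j\varepsilon_j .\tag{12}
$$

**Proposition 3.** *For any admissible $(a_j,b_j)$,*

$$
H(\xi|J)\lesssim\sum_j\big[(w+L)f\,a_j+w\,b_j\big].
$$

*Proof.* For $j\ge i$, $F_j$ does not depend on the prior observations of bits $k<i$. So (8), (12) and Lemma 2 give, for every $i$,

$$
\sum_{j\ge i}\lambda_jH_j\lesssim\sum_{j\ge i}\big(w\lambda_j\varepsilon_j+fL\Gamma_j\big)\le\sum_{j\ge i}\lambda_j\big(w\varepsilon_j+f\Gamma_j\big).
$$

Multiply by $1/\lambda_i-1/\lambda_{i-1}\ge0$, with $1/\lambda_0=0$, and sum over $i$. This removes the weights and yields $\sum_jH_j\lesssim\sum_j(w\varepsilon_j+f\Gamma_j)$. Finally, $\varepsilon_j\le fa_j+b_j$ by (3). $\square$

*Lower bounds in Theorem 2.* With the actual error rates, Proposition 3 gives

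$$H(\xi|J)\lesssim(w+\ln(1/f))\sum_j\varepsilon_j.$$

By (1), this proves the Gaussian lower bound and the first term of (6).

For a fixed code, let $s\to\infty$ in the Gaussian inequality. This gives the same inequality for the noiseless channel, where the conditional entropy is at least $N\Delta_0$. Noise can only increase the errors, so the second term of (6) follows. $\square$

## 4. Strongly Biased Messages

We now remove the constant factor. In this section $(a_j,b_j)$ are the actual error rates of the optimal decoder, and $\kappa=h(f)/f$. We assume that $f$ and $w/L$ are below sufficiently small absolute constants. In particular, $(1-f)\kappa\ge L$ and $\kappa\le\lambda_j$.

Fix a cutoff $\Lambda\ge L$, to be chosen in Section 4.3. Split the bits into $I_1=\{j:\lambda_j>\Lambda\}$ and $I_2=\{j:\lambda_j\le\Lambda\}$. All of $I_1$ precedes $I_2$. Define

$$
\sigma=\sum_{j\in I_2}(\kappa\varepsilon_j-H_j),\qquad T=f\sum_{j\in I_2}h(a_j).
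$$

Here $\sigma$ is the contribution of $I_2$ to the slack in (2); its sign is not yet known. The quantity $T$ measures the minority bits that are detected only part of the time. It vanishes for ideal time sharing, where every $a_j$ is $0$ or $1$.

### 4.1 Increasing the prior field

**Lemma 4.** $\displaystyle\ \sigma\ \ge\ \frac L2\sum_{j\in I_2}b_j-ALf^{1/8}\,T$.

*Proof.* Pin $I_1$, and lower the bias of all remaining bits continuously from $f$ to $\tilde f=f^{9/8}$. The pairs $(a_j,b_j)$ stay admissible.

As a function of the bias $f_k$ of one bit, the total entropy is a constant minus $E[h(f_k*\eta)-h(f_k)]$, where $\eta$ belongs to the field on that bit. So (4) bounds each partial derivative. The entropy therefore decreases by at most

$$
\sum_{j\in I_2}\Big[a_j\big(h(f)-h(\tilde f)\big)+\tfrac14b_j\ln(1/f)\Big].
$$

Next pin the bits with $a_j>\frac12$, which removes entropy at most $h(\tilde f)$ each. Apply Proposition 3, at bias $\tilde f$, to the bits that remain. Adding the three contributions gives

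$$
\sum_{j\in I_2}H_j\le\sum_{j\in I_2}\Big[a_jh(f)+\big(\tfrac14\ln(1/f)+Aw\big)b_j+AL\tilde f\min(a_j,1-a_j)\Big].
$$

By (7), $\kappa\varepsilon_j\ge a_jh(f)+Lb_j$. Since $\min(a,1-a)\le h(a)$ and $w/L$ is small, the lemma follows. $\square$

### 4.2 Bits that are detected only part of the time

To absorb the last term of Lemma 4, we show that $T$ is itself controlled by the slack. For $j\in I_2$ put

$$
r_j=f(\Gamma_j-g_j)+b_j\ \ge\ b_j,\qquad \mathcal E_j=\sup_\psi\mathrm{Ent}\big(\psi(\sqrt{F_j})^2\,\big|\,\xi_j=-1\big),
$$

where the supremum is over 1-Lipschitz functions.

**Lemma 5.** *For each $j\in I_2$,*

$$
r_j\le\big(a_jh(f)-H_j\big)+6\lambda_jb_j+f^2h(a_j),\tag{13}
$$

$$
\Phi_j-H_j\le\big(a_jh(f)-H_j\big)+A\lambda_jb_j+Af\,h(a_j),\tag{14}
$$

$$
Lf\,h(a_j)\lesssim f\mathcal E_j+\lambda_jr_j .\tag{15}
$$

These estimates concern one bit and are proved in Appendix C. The important point is the factor $L$ in (15). A minority bit has $F_j\approx L$ when nothing is known about it, and $F_j\approx0$ when it is detected. Switching between these states requires a sensitivity of order $Lf\,h(a_j)$. By (14) and Lemma 2(a), it adds only a term of order $wf\,h(a_j)$ to the available sensitivity.

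Define

$$
Q=w\sum_{j\in I_2}(\Phi_j-H_j)+L\sum_{j\in I_2}r_j,\qquad V=\sigma_++\sum_{j\in I_2}\lambda_jb_j ,
$$

where $\sigma_+=\max(\sigma,0)$. Both sums in $Q$ are nonnegative, the first by Lemma 2(a) and (c). Since $\sum_{I_2}(a_jh(f)-H_j)\le\sigma$, (13) and (14) give

$$
\sum_{j\in I_2}r_j\lesssim V+fT,\qquad Q\lesssim LV+(w+Lf)T .\tag{16}
$$

Apply the second inequality of (8) and Lemma 2 to the system with $I_1$ pinned. This gives $\sum_{I_2}f\mathcal E_j\lesssim Q$. Summing (15) and using (16), we find

$$
LT\lesssim Q+\Lambda\sum_{j\in I_2}r_j\lesssim\Lambda V+(w+\Lambda f)T .\tag{17}
$$

### 4.3 Proof of Theorem 1

Let $n$ be a large absolute integer. None of the implied constants depends on $n$. The hypothesis of the theorem reads $f\le e^{-A_0w}$, and $w\ge\ln2$. We can therefore choose $A_0$, depending only on $n$, so that

$$
16^n\big(w/L+Lf^{1/8}\big)\le1/n .\tag{18}
$$

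*Choice of the cutoff.* Consider the $n$ values $\Lambda=2^kL$ with $n<k\le2n$. For each $j$, the sum of $\lambda_j/\Lambda$ over those values with $\Lambda\ge\lambda_j$ is at most $2$. Hence one of them satisfies

$$
\frac1\Lambda\sum_{j\in I_2}\lambda_jb_j\le\frac2n\sum_{j=1}^Nb_j .\tag{19}
$$

Fix this $\Lambda$.

*The bits of $I_2$.* By (18), the last term of (17) can be absorbed on the left. This gives $T\lesssim4^nV$. By (16) and (18), $Q\lesssim LV$.

We also have $V\le\sigma_++4^nL\sum_{I_2}b_j$. Lemma 4 and (18) now give

$$
\sigma\ge\frac L2\sum_{j\in I_2}b_j-\frac An\Big(\sigma_++L\sum_{j\in I_2}b_j\Big).
$$

For large $n$ this forces

$$
\sigma\ \ge\ \frac L3\sum_{j\in I_2}b_j\ \ge\ 0.\tag{20}
$$

*The bits of $I_1$.* Put $P_1=\sum_{I_1}\varepsilon_j$. Fix $i\in I_1$, sum (12) over $j\in I_1$ with $j\ge i$, and apply (8) and Lemma 2 to system $i$.

- For bits $k\in I_1$, use $H(S_k|\xi_k)\le2h(\varepsilon_k)$, the first bound of Lemma 2(b), and $f\Gamma_k\lesssim L\varepsilon_k$.
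- For bits $k\in I_2$, use $H(S_k|\xi_k)\le\Phi_k$ and the second bound of Lemma 2(b). This is allowed because $j\ne k$.

The result is

$$
\sum_{j\in I_1,\ j\ge i}\lambda_jH_j\lesssim\Big(w+\frac{L^2}{\Lambda}\Big)\sum_{j\in I_1,\ j\ge i}\lambda_j\varepsilon_j+Q .
$$

Multiply by $1/\lambda_i-1/\lambda_{i-1}$ and sum over $i\in I_1$. These weights add up to at most $1/\Lambda$. Using $Q\lesssim LV$ and (19), we get

$$
\sum_{j\in I_1}H_j\lesssim(w+2^{-n}L)P_1+2^{-n}\sigma+\frac Ln\sum_{j=1}^Nb_j .
$$

By (7) and (20), $\sum_jb_j\le2P_1+3\sigma/L$. Hence, for large $n$,

$$
\sum_{j\in I_1}H_j\le\frac An(LP_1+\sigma)\le\kappa P_1+\sigma .
$$

Adding $\sum_{I_2}H_j=\kappa\sum_{I_2}\varepsilon_j-\sigma$ proves (2). With (1) it gives $p_e\ge f(1-R_c/R)$, and Lemma 1 gives the matching upper bound. $\square$

### 4.4 Other types of noise

Consider a binary-input symmetric channel whose log-likelihood ratio is at most $\ln\frac{1-p}{p}$ in absolute value. It is equivalent to a BSC whose flip rate $p_\mu\in[p,\frac12]$ is drawn independently for each check and told to the receiver.

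Condition on these rates and delete the checks with $p_\mu=\frac12$. The proof of Lemma 2(a) then holds with a separate $B_\mu$ for each check and with $w=\ln(1/p)$. No other step of the proof of (2) depends on the flip rates. Inequality (2) is linear, so it can be averaged over them. Lemma 1 uses only the symmetry of the channel. Theorem 1 therefore holds on every such channel when $f\le p^{A_0}$.

## 5. Concluding Remarks

For strongly biased messages we have found the best magnetization that any parity check code can reach beyond capacity. No choice of connectivities, and no structure in the graph, improves on protecting part of the message and discarding the rest. The resulting error exceeds Shannon's bound at every $R>R_c$, by a factor that diverges as $R$ decreases to $R_c$.

For weaker bias the optimum is determined only up to a constant factor, and Theorem 3 shows that the formula must change. We have not located the crossover. The constant $A_0$ produced by the proof is very large, and the value $f=0.1$ used in [3] lies outside the range of Theorem 1. On the BSC with small $p$, the formula holds up to $p^{A_0}$ and fails beyond $\sqrt{ep}$. On the Gaussian channel, the root $f\approx0.111$ of $h(f)=\pi f$ is a natural candidate for the crossover, but we have proved only that it is an upper bound.

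The lower bounds apply to every decoder. We have not addressed the cost of decoding the codes that approach them.

## Appendix A. The Superposed Code

We prove Lemma 1. Let $N\to\infty$ with $M=\lfloor\alpha N\rfloor$; rounding errors are negligible. Discard $x_0N$ bits. Repeat each of $x_1N$ bits on $C$ positions of its own, and fill the other positions with $+1$.

If $x_0+x_1=1$ we are done. Otherwise increase $x_0$ slightly, so that $x_0h(f)+x_1H^{(C)}>\Delta$. Encode the vector $u$ of remaining bits by a uniformly random linear map $c$, and multiply the two words coordinatewise.

Regard the repeated bits as part of the noise. The word $c(u)$ then passes through independent blocks of length $C$ or $1$, each invariant under a simultaneous change of signs of its input and output. With uniform input, a block containing a repeated bit has mutual information $CR_c\ln2-h(f)+H^{(C)}$. The total mutual information per message bit is

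$$
\alpha R_c\ln2-x_1\big(h(f)-H^{(C)}\big)>(1-x_0-x_1)h(f).
$$

Let $\iota(c;J)$ be the information density of this channel for uniform input. Accept a candidate $u'$ if $\iota(c(u');J)+\ln P(u')\ge\sqrt N$.

By the law of large numbers, the true $u$ is accepted with probability tending to one. For $u'\ne u$, the word $c(u')c(u)=c(u'u)$ is uniform and independent of the gauged noise. Hence $Ee^{\iota(c(u');J)}=1$, and $u'$ is accepted with probability at most $P(u')e^{-\sqrt N}$.

Some map $c$ therefore allows $u$ to be recovered with probability $1-o(1)$. Remove $c(u)$, decode each repeated bit optimally, and guess $+1$ for the discarded bits. The bit error rate is $x_0f+x_1\varepsilon^{(C)}+o(1)$. $\square$

## Appendix B. Two Elementary Inequalities

**Proof of (9).** Write $q=(u,1-u)$ with $u\le\frac12$, and $q'=(u',1-u')$. Put $\ell_x=\ln(q(x)/q'(x))$. Then

$$
\mathrm{KL}(q\|q')=\sum_xq(x)\big(\ell_x-1+e^{-\ell_x}\big)\ge\frac1e\sum_xq(x)\min(|\ell_x|,\ell_x^2).
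$$

If $\min(q(x),q'(x))\le\frac12$, the corresponding square in (9) is at most $\min(|\ell_x|,\ell_x^2/\ln2)$. Such terms contribute at most $(e/\ln2)\,\mathrm{KL}\le4\,\mathrm{KL}$ in total.

The only other possible term is the one with $q(x)=1-u$, when $u'<\frac12$. The function $v\mapsto\sqrt{-\ln(1-v^2)}$ is 2-Lipschitz on $[0,1/\sqrt2]$. This term is therefore at most $4(\sqrt u-\sqrt{u'})^2\le4\,\mathrm{KL}$. $\square$

**Proof of Lemma 2(c).** Let $q$ be the posterior probability of $\xi_j=-1$ in system $i$. The bits $\xi_j$ and $\xi_jS_j$ are conditionally independent samples from this posterior. Each of their two disagreeing patterns has probability

$$
E\,q(1-q)=f(1-f)\,t,\qquad t=E\,\frac{\eta(1-\eta)}{(f*\eta)(1-f*\eta)},
$$

where $\eta$ belongs to the field on bit $j$ in system $i$.

Since $Eq(1-q)\le\varepsilon_j$, concavity of $h$ gives $H(S_j|\xi_j)\le H(S_j)\le2h(\varepsilon_j)$.

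For the second bound, the fraction defining $t$ is at most $\min(1,2\eta/f)$. So $t\le t_j$ by (3). Moreover

$$
H(S_j|\xi_j)=\Phi(t):=f\,h(t(1-f))+(1-f)\,h(tf).
$$

The function $\Phi$ is concave on $[0,1]$ with $\Phi'(1)=0$, so it is nondecreasing.

The chain rule gives $h(t(1-f))\le t\,h(f)+h(t)$. The function $-(1-x)\ln(1-x)$ vanishes at $0$ and has second derivative at least $-2$ on $[0,\frac12]$. Hence

$$h(tf)\le t\,h(f)+ft\ln(1/t)+f^2t(1-t)\le t\,h(f)+2f\,h(t).$$

It follows that $\Phi(t)\le\Phi(t_j)\le\Phi_j$. $\square$

## Appendix C. Single-Bit Estimates

We prove Lemma 5 and drop the index $j$. The field $X=X_j$ satisfies (3). Recall that $r=f(aL-g)+3b\ge b$.

**Proof of (13).** Let $z=E\ln(1+e^{-L-X})$ and $z_0=\ln(1+e^{-L})\ge f$. Then $H=fg+z$ and $h(f)=fL+z_0$, so

$$
r=\big(ah(f)-H\big)+(z-az_0)+3b .
$$

Given $\eta$, the mean of $\ln(1+e^{-L-X})$ is at most $z_0$, by Jensen's inequality. It is also at most $\eta\ln(e/\eta)\le v\eta+e^{-v}$, for any $v$.

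Take $v=2\lambda$, so that $e^{-v}\le f\varepsilon\le z_0$. The conditional mean is then at most $e^{-v}+\min(z_0-e^{-v},v\eta)$. By (3) and (7),

$$
z-az_0\le(1-a)f\varepsilon+2\lambda b\le f^2a(1-a)+3\lambda b .
$$

Since $a(1-a)\le h(a)$, this proves (13).

**Proof of (14).** With $t=\min(1,a+2b/f)$ we have $t\,h(f)\le ah(f)+2\lambda b$. If $a>\frac12$, then $h(t)\le h(a)$. If $a\le\frac12$, we use $t\ge a$ and $t\ge\varepsilon$ to get

$$
h(t)\le t\ln(e/t)\le a\ln(e/a)+2\lambda b/f\lesssim h(a)+\lambda b/f .
$$

Substituting in $\Phi=t\,h(f)+3f\,h(t)$ gives (14).

**Proof of (15).** Given $\xi=-1$ we have $F=\ln(1+e^{L-X})$, and $EF=g+z\ge g$. If $W\ge0$ is supported on an event of probability at most $\rho$, then Jensen's inequality gives

$$
\mathrm{Ent}\,W\ge EW\,\ln(1/\rho).\tag{21}
$$

There is nothing to prove when $a\in\{0,1\}$.

*Case $0<a\le0.99$.* Suppose first that $r>faL/8$. Then

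$$h(a)\le a\ln(e/a)\le\lambda a+\varepsilon\le(\lambda+f)a+b.$$

Together with $Lfb\le r$, this gives $Lf\,h(a)\lesssim\lambda r$.

Now suppose that $r\le faL/8$, so that also $b\le faL/8$. Take $W=(\sqrt F-\sqrt{L/2})_+^2$. On its support $2e^{L/2}e^{-X}\ge1$. By (3), the support has probability at most $a+2e^{L/2}b$, which is at most $1.005\,a$ for small $f$.

Also by (3), $E\min(F,3L/4)\le3aL/4+b/f$. Hence

$$
E(F-3L/4)_+\ge g-3aL/4-b/f\ge aL/4-r/f\ge aL/8 .
$$

Since $W\gtrsim(F-3L/4)_+$, (21) gives $\mathcal E\gtrsim La\ln(e/a)\ge L\,h(a)$.

*Case $0<\gamma=1-a<0.01$.* If $r>fL\sqrt\gamma/20$, then $Lf\,h(a)\lesssim Lf\sqrt\gamma\lesssim r$.

Otherwise take $W=(\sqrt{3L/4}-\sqrt F)_+^2$, which is supported on $\{X>L/4\}$. For $|X|>L/4$ and small $f$ we have $G(f,\eta)\le4L/5$, while $G\le L$ always. Therefore

$$
P(X>L/4)\le5(L-g)/L\le5\gamma+5r/(fL)\le\sqrt\gamma .
$$

On the other hand, (3) gives $P(X\le L/2)\le a+e^{L/2}b$. By (7), $P(X>L/2)\ge\gamma/2$. On this event $F\le L/2+1$, so $W\gtrsim L$. Now (21) gives $\mathcal E\gtrsim L\gamma\ln(1/\gamma)\gtrsim L\,h(a)$. $\square$
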